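# Gaussian Predictives from $\log^2 C$ Forward Passes: The Exact Minimax Rate for Linearised Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate Gaussian inference equips a $C$-class classifier with Gaussian logits, whose predictive probabilities must then be approximated. Closed forms built from the logit variances miss correlations, and Monte Carlo averaging can need of order $C$ samples. We determine the best possible accuracy when the logits are affine in Gaussian weights and are accessed through $S$ forward passes. For the softmax, normalised sigmoid and normalised normCDF, the minimax Kullback–Leibler error over all means and covariances is $(1+o(1))\log^2 C/S$, as $C\to\infty$ and $S/\log C\to\infty$. The upper bound holds for every measurable activation. The lower bound holds for every adaptive algorithm, and for $S=C^{o(1)}$ backward passes improve it by at most a constant factor. We also give an algorithm that reaches any fixed accuracy with a nearly optimal number of passes. Its remaining cost is almost linear in $C$ if the normalising sum rarely falls far below its mean, or if each class is appreciably correlated with only a few others.

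## 1 Introduction

Linearised and last-layer Laplace approximations, heteroscedastic classifiers and Gaussian process heads all produce Gaussian logits. At a fixed input, and after whitening the weights, these take the form
$$
Y=\mu+A\theta\in\mathbb R^C,\qquad \theta\sim\mathcal N(0,I_n),
$$
with covariance $\Sigma=AA^\top$. An activation $a$ maps logits to the simplex $\Delta^{C-1}$, and the *predictive* is
$$
p=\mathbb E\,a(Y).
$$
We call $a_c(y)=\varphi(y_c)/\sum_{c'}\varphi(y_{c'})$ a *standard activation* if $\varphi$ is the exponential, the sigmoid or the normCDF.

Mucsányi, Da Costa and Hennig [1] approximate $p$ by normalising the vector $(\mathbb E\varphi(Y_c))_c$. This takes $O(C)$ operations once the diagonal of $\Sigma$ is known. They name the loss of correlations as its limitation. Monte Carlo (MC) averaging retains correlations, but at large logit variances it needs a number of samples proportional to $C$. In a linearised network, each sample is a pass through the network, and reading off the diagonal of $\Sigma$ directly takes $C$ passes as well.

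How many passes does the predictive actually require? We show that the answer is quadratic in $\log C$, and we find the leading constant.

**Summary of Contributions:**

1. We prove that $S$ forward passes give KL error at most $(1+o(1))\log^2C/S$ when $C\to\infty$ and $S/\log C\to\infty$. This holds for every mean, covariance and measurable activation (Theorem 3.1).
2. We prove that no algorithm using forward passes has a smaller worst-case constant for the standard activations. For $S=C^{o(1)}$, backward passes cannot improve the order (Theorem 3.2).
3. We obtain a second-order distribution that carries correlations, with an error bound for aleatoric and epistemic uncertainty (Corollary 4.1).
4. We reduce the arithmetic to almost linear in $C$, under a condition on the normaliser or on the correlations (Theorem 5.1 and Proposition 5.2).

The optimal estimator has three steps:

> (i) Draw $S$ centred logit samples $X_1,\dots,X_S$.
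>
> (ii) Average $a(\mu+\sum_s x_sX_s)$ over all unit vectors $x\in\mathbb R^S$.
>
> (iii) Mix in the uniform distribution with weight $1/S$.

## 2 Related Work

Sampling-free predictives include the mean-field formula [2], the Laplace bridge [3] and the closed forms of [1]. The guarantee in [1] concerns the sigmoid, with means and variances in a compact set, as the variance of the normaliser tends to zero. Sampling in linearised networks is developed in [4], and inference in subspaces of weight space in [5]. We know of no earlier minimax rate for the predictive in terms of network passes.

Averaging over rotations of a Gaussian sample is a classical Rao–Blackwellisation [6]. The closest work to our analysis is the subspace sampling theorem of Klartag and Regev [7], which strengthens a lemma of Raz [8]. They show that a subset of the sphere in $\mathbb R^N$ of measure at least $\exp(-cN^{1/3})$ is sampled well by a random half-dimensional subspace. We take from them the plan of removing one dimension at a time, and of analysing each step by spherical harmonics and hypercontractivity. Their one-step estimate already exhibits the scale $\log^2C/S$.

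What is new in our upper bound is the exact constant and the control of logarithmic loss down to $S\asymp\log C$. In that range, one must bound how far the mass can fall in a bad step. We do so with Cartan's estimate on random great circles. Reducing sublevel estimates to one complex variable is an established idea; see [9].

Our fast algorithm uses a product-form estimator [10]. Its analysis uses the truncated second moment familiar from soft covering [11], and Horvitz–Thompson weights [12].

## 3 Predictives from Few Forward Passes

Logarithms are natural, $C\ge2$, and all maps are Borel. The letter $\kappa$ denotes an absolute constant that may change between lines, and $\kappa_\gamma$ may also depend on $\gamma$. Integrals over spheres use the uniform probability measure.

### 3.1 Motivation from Large Variances

For a standard activation and any $y$ with a unique largest coordinate,
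$$
a(-M^2\mathbf 1+My)\longrightarrow e_{\arg\max y}\qquad\text{as }M\to\infty. \tag{1}
$$
In this limit, MC returns a histogram of $S$ labels. With i.i.d. logits, its total variation error is at least $1-S/C$.

The marginal variances are also insufficient. Let half of the classes form identical pairs, with all logits otherwise i.i.d. That half then receives mass $1/3$. Pairing the other half instead changes this to $2/3$, without changing any marginal.

A heuristic suggests what is achievable. Among independent logits of variance close to one, a class of variance $v$ wins with probability roughly $C^{-1/v}$. From $S$ samples, $v$ is known to within $\sqrt{2/S}$. The log probability is then known to within $\sqrt{2/S}\log C$, which gives KL error $\log^2C/S$. Our theorems show that no correlation structure or activation is asymptotically harder.

### 3.2 The Spherical Estimator

Let $F:\mathbb R^n\to\Delta^{C-1}$ be arbitrary, and let $p=\mathbb EF(\theta)$. For an $n\times S$ standard Gaussian matrix $G$, define
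$$
F^\circ=\Big(1-\frac1S\Big)F+\frac{\mathbf 1}{SC},\qquad \hat p=\int_{\mathbb S^{S-1}}F^\circ(Gx)\,dx. \tag{2}
$$
When $F(\theta)=a(\mu+A\theta)$, the estimator depends on $A$ only through the $S$ columns of $AG$.

**Theorem 3.1.** *There is an absolute constant $\kappa_1$ such that, for every $F$, every $\gamma\in(0,1]$ and every $S\ge\kappa_1\log C$,*
$$
\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\le\frac{(1+\gamma)\log^2(eC)+\kappa_\gamma\big(1+\log^3(CS)/S\big)}{S-2}.
$$
*In particular, the error is at most $(1+o(1))\log^2C/S$, uniformly in $n$ and $F$, as $C\to\infty$ and $S/\log C\to\infty$.*

Appendix A gives the proof. The map $F$ may be an entire nonlinear network. In that case the theorem says that a random $S$-dimensional subspace of the Gaussian weight posterior preserves the predictive, whatever the architecture. Evaluating (2) would then require further passes.

### 3.3 Minimax Optimality

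A *forward pass* returns $A\theta$ for a chosen $\theta$. A *backward pass* returns $A^\top v$ for a chosen $v$. An algorithm is given $a$, $n$ and $\mu$. It may be adaptive and randomised, and may use unlimited computation. Define
$$
\mathcal R(C,S)=\inf_{\text{algorithms}}\ \sup_{n,\mu,A}\ \mathbb E\,\mathrm{KL}(p\,\|\,\hat p),
$$
where the algorithm makes at most $S$ forward passes. Define $\mathcal R^{\leftrightarrow}(C,S)$ in the same way, allowing $S$ passes of either kind.

**Theorem 3.2.** *The following hold for each standard activation.*

*(i) If $C\to\infty$ and $S/\log C\to\infty$, then*
$$
\mathcal R(C,S)=(1+o(1))\frac{\log^2C}{S}.
$$

*(ii) For all sufficiently large $C$ and all $S\ge0$, the risk $\mathcal R(C,S)$ is within absolute constant factors of $\log^2C/(S+\log C)$.*

*(iii) In the regime of (i), if also $S=C^{o(1)}$, then $\mathcal R^{\leftrightarrow}(C,S)\ge(\tfrac1{48}-o(1))\log^2C/S$.*

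Appendix B gives the proof. Part (i) covers sigma-point rules, quasi-Monte Carlo and adaptive importance sampling. Part (iii) also covers Krylov and sketching approximations of $\Sigma$.

## 4 Second-Order Distributions with Correlations

Let $\mathrm h$ be the law of $F(\theta)$ on the simplex. Given $G$, let $\hat{\mathrm h}$ be the law of $F^\circ(Gx)$ for uniform $x$. For Gaussian logits, $\hat{\mathrm h}$ is described by the $C(S+1)$ numbers in $\mu$ and $AG$.

Write $H$ for entropy. For $P\sim\mathrm h$, the aleatoric uncertainty is $U(\mathrm h)=\mathbb EH(P)$ and the epistemic uncertainty is $I(\mathrm h)=H(\mathbb EP)-U(\mathrm h)$.

**Corollary 4.1.** *For every $F$ and every $S\ge\kappa_1\log C$,*
$$
\mathbb E|U(\hat{\mathrm h})-U(\mathrm h)|+\mathbb E|I(\hat{\mathrm h})-I(\mathrm h)|\le\kappa\Big(\frac{\log(CS)}{\sqrt S}+\frac{\log^2(CS)}S\Big).
$$

Thus $O(\log^2C)$ forward passes give both quantities to any fixed accuracy. The plug-in MC estimate of $I$ never exceeds $\log S$, while the true value can approach $\log C$.

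## 5 Computational Gains

Integrating (2) by ordinary sampling can still take order $C^2$ operations. We now reduce this cost for activations $a_c(y)=\varphi(y_c)/\sum_{c'}\varphi(y_{c'})$, where $\varphi$ is any positive nondecreasing function.

Let $Z=\sum_c\varphi(Y_c)$, with lower quantile $z_\delta=\inf\{z:\Pr(Z\le z)\ge\delta\}$. Define the *load*
$$
K_\delta=\sum_c\mathbb E\min\{1,\varphi(Y_c)/z_\delta\}.
$$
It is a soft count of the classes whose weight is comparable to a low value of the normaliser.

We charge unit cost for real arithmetic, rounding, elementary functions, evaluation of $\varphi$, and scalar uniform or Gaussian draws. Drawing a weight vector counts as part of its forward pass.

**Theorem 5.1.** *Fix $\tau\in(0,1)$. Let $\varepsilon\in(0,1/8]$, $\lambda=\log(C/\varepsilon)$ and $\delta=\varepsilon^2/\lambda$. There is an algorithm which, for every $\mu$ and $A$,*

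*(i) makes $O\big(\lambda^2(1/\varepsilon+\log\lambda)\big)$ forward passes;*

*(ii) returns $\hat p$ with $\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\le\kappa\varepsilon$;*

*(iii) with probability at least $1-3\varepsilon$, performs at most $(1+K_\delta)\,C^{1+\tau}\varepsilon^{-O(1)}$ other operations.*

*The implied constants depend only on $\tau$. The algorithm need not know $K_\delta$.*

The algorithm forms slightly more than $C$ logit vectors as sums of entries from a few short lists. It never writes these vectors down. Instead, each class uses the additive structure to sample the few vectors at which it has appreciable weight.

**Proposition 5.2.** *Let $\delta\in(0,1/2]$.*

*(i) Always, $K_\delta\le\mathbb EZ/z_\delta$.*

*(ii) Fix $r\in[0,1)$ and $\tau>0$. If each logit has correlation greater than $r$ with at most $k$ others, then*
$$
K_\delta\le(k+1)\,C^{r+\tau}\delta^{-O(1)}.
$$
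*The implied constant depends only on $r$ and $\tau$. The means and variances are arbitrary.*

Appendix C proves both statements. At fixed accuracy, the cost is therefore at most $C^{1+\tau}$, for any $\tau>0$ and large $C$, in two situations:

- The normaliser satisfies $z_\delta\ge C^{-o(1)}\mathbb EZ$. The binary cross-entropy training of [1] aims at $\mathbb EZ=1$, and here $Z$ may fluctuate by large factors around that value.
- Each class has correlation above $o(1)$ with at most $C^{o(1)}$ others. This includes the examples of Section 3.1, on which MC is quadratic and formulas based on marginals fail.

## 6 Conclusion and Limitations

The worst-case KL error of a Gaussian predictive after $S\gg\log C$ forward passes is asymptotically $\log^2C/S$. This rate includes all correlations and is the same for the three standard activations.

The lower bounds use large logit variances, so particular models may be much easier. They do not apply when $\Sigma$ is given explicitly. We prove almost-linear running time only for small load, and leave it open for arbitrary covariances. The constants in that algorithm are not optimised, and we report no experiments.

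## References

[1] B. Mucsányi, N. Da Costa, P. Hennig. Rethinking approximate Gaussian inference in classification. NeurIPS, 2025. arXiv:2502.03366.

[2] Z. Lu, E. Ie, F. Sha. Mean-field approximation to Gaussian-softmax integral with application to uncertainty estimation. arXiv:2006.07584.

[3] M. Hobbhahn, A. Kristiadi, P. Hennig. Fast predictive uncertainty for classification with Bayesian deep networks. UAI, 2022.

[4] J. Antorán et al. Sampling-based inference for large linear models, with application to linearised Laplace. ICLR, 2023.

[5] P. Izmailov et al. Subspace inference for Bayesian deep learning. UAI, 2019.

[6] S. G. Ghurye, I. Olkin. Unbiased estimation of some multivariate probability densities and related functions. Ann. Math. Statist., 1969.

[7] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011. arXiv:1009.3640.

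[8] R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.

[9] F. Nazarov, M. Sodin, A. Volberg. Local dimension-free estimates for volumes of sublevel sets of analytic functions. Israel J. Math., 2003.

[10] J. Kuntz, F. R. Crucinio, A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. Stat. Comput., 2022.

[11] P. Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.

[12] D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. JASA, 1952.

[13] W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. PNAS, 1992.

[14] E. Nelson. The free Markoff field. J. Funct. Anal., 1973.

[15] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. AMS, 1964.

[16] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. J. Inequal. Pure Appl. Math., 2003.

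[17] D. Slepian. The one-sided barrier problem for Gaussian noise. Bell Syst. Tech. J., 1962.

## A Analysis of the Spherical Estimator

### A.1 Classical Tools

Write $h=\sum_kh_k$ for the spherical harmonic expansion on $\mathbb S^{d-1}$.

**Hypercontractivity** [13]. If $1<s\le s'<\infty$ and $0\le r\le\sqrt{(s-1)/(s'-1)}$, then $\|\sum_kr^kh_k\|_{s'}\le\|h\|_s$. The same holds for Hermite expansions in Gaussian space [14].

**The Funk transform** (see [7, Section 5]). Let $\mathcal Fh(x)$ be the mean of $h$ on the equator orthogonal to $x$. This operator kills odd degrees. It multiplies even degree $k$ by
$$
\nu_k=(-1)^{k/2}\prod_{j=1}^{k/2}\frac{2j-1}{d+2j-3}.
$$
For $d\ge3$, the values $|\nu_k|$ decrease along even $k$, and $|\nu_k|\le(k/d)^{k/2}$ for $k\le d$.

**Cartan's estimate** [15, Chapter I, Theorem 11]. Let $V$ be holomorphic on $|z|\le2eR$, with $V(0)=1$ and $|V|\le M$. Let $0<\eta\le1$. On $|z|\le R$, outside discs whose radii sum to at most $4\eta R$,
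$$
\log|V(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log M.
$$

**Moment generating functions.** For $g\sim\mathcal N(0,1)$ and $x$ uniform on $\mathbb S^{d-1}$,
$$
\log\mathbb Ee^{t(g^2-1)}\le\frac{t^2}{1-2|t|}\quad(|t|<\tfrac12),\qquad \log\mathbb Ee^{tx_1}\le\frac{t^2}{2d}\quad(t\in\mathbb R). \tag{3}
$$

### A.2 Removing One Dimension

**Lemma A.1.** *There is an absolute constant $\kappa_0>0$ with the following property. Let $\Lambda\ge6$ and $\alpha:=\Lambda/d\le\kappa_0$. Let $h:\mathbb S^{d-1}\to[e^{-\Lambda},e^\Lambda]$ have mean one, and put $D=\mathbb E[h\log h]$ and $u=\mathcal Fh$. Then $\operatorname{Var}u\le\kappa\alpha^2$ and*
$$
\mathbb E\log\frac1u\le\frac{(D+\sqrt D)^2}{(d-2)(d-3)}+\kappa\alpha^3.
$$

*Proof.* We take $\kappa_0$ sufficiently small throughout.

**Step 1: harmonic decay.** For $1\le k\le\Lambda$, we have $\|h\|_{1+k/\Lambda}\le e^k$. Hypercontractivity gives $\|h_k\|_2\le(e^2\Lambda/k)^{k/2}$, and hence
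$$
\|u_k\|_2\le(e^2\alpha)^{k/2}. \tag{4}
$$
Put $v=\sum_{k\le\Lambda}u_k$ and $w=u-v$. The first even integer above $\Lambda$ is at most $2\Lambda$, and $\|h\|_2^2\le e^\Lambda$. Therefore
$$
\|w\|_2^2\le(2e\alpha)^\Lambda. \tag{5}
$$
It follows that $\operatorname{Var}u\le\|u_2\|_2^2+\kappa\alpha^4\le\kappa\alpha^2$. Hypercontractivity also gives $\|u_k\|_6\le5^{k/2}\|u_k\|_2$, so $\|v-1\|_6\le\kappa\alpha$. Thus
$$
\mathbb E\min\{1,|u-1|\}^6\le2^6\big(\|v-1\|_6^6+\|w\|_2^2\big)\le\kappa\alpha^6. \tag{6}
$$

**Step 2: the constant in degree two.** Harmonics of degree two are the forms $x^\top Bx$ with $B$ symmetric and traceless. Their squared norm is $2\|B\|_F^2/(d(d+2))$.

Take $\|B\|_F=1$ and $0<t<1/2$. Write a standard Gaussian vector as $g=|g|x$. Jensen's inequality in $|g|^2$, followed by (3), gives
$$
\log\mathbb Ee^{td\,x^\top Bx}\le\log\mathbb Ee^{t\,g^\top Bg}\le\frac{t^2}{1-2t}.
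$$
By the variational formula for entropy,
$$
d\,\mathbb E[h\,x^\top Bx]\le\inf_{0<t<1/2}\Big(\frac Dt+\frac t{1-2t}\Big)=2(D+\sqrt D).
$$
Since $\nu_2=-1/(d-1)$, we obtain
$$
\frac12\|u_2\|_2^2\le\frac{(d+2)(D+\sqrt D)^2}{d(d-1)^2}\le\frac{(D+\sqrt D)^2}{(d-2)(d-3)}. \tag{7}
$$

**Step 3: very small values.** We claim that
$$
\Pr(u<e^{-y})\le\kappa/y^2\qquad\text{for all }y>0. \tag{8}
$$
Let $E_y=\{|v|<e^{-y}\}$ and $b(y)=\Pr(E_y)$. Draw a uniform orthonormal pair $x,x'$, and put $V(t)=v(x\cos t+x'\sin t)$.

Apart from $\nu_0$, all eigenvalues of $\mathcal F$ are at most $\nu_4\le4/d^2$. Hence
$$
\Pr(x,x'\in E_y)=\langle1_{E_y},\mathcal F1_{E_y}\rangle\le b(y)^2+4b(y)/d^2.
$$
The restriction of $u_k$ to the circle is a trigonometric polynomial of degree at most $k$. On the strip $|\operatorname{Im}t|\le18$, it is bounded by $e^{18k}\sqrt{2k+1}$ times its $L^2$ norm on the circle. That norm has expectation at most $\|u_k\|_2$. By (4), the supremum $M$ of $|V|$ on the strip satisfies
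$$
\mathbb EM\le\sum_{k\le\Lambda}e^{19k}\|u_k\|_2\le2.
$$

Let $y\ge16$. Suppose that $M\le e^y$, and that $|V(t_0)|\ge e^{-y}$ for some $t_0\in\{0,\pi/2\}$. Apply Cartan's estimate to $V(t_0+\cdot)/V(t_0)$ with $R=\pi$ and $\eta=e^{-y/4}$, noting that $2e\pi<18$. Outside a fraction $4\eta$ of the circle,
$$
\log|V|\ge-y-2y(3.5+y/4)\ge-y^2.
$$
A uniform point of the random circle is uniform on the sphere. Adding the three exceptional probabilities gives
$$
b(y^2)\le b(y)^2+4b(y)/d^2+6e^{-y/4}. \tag{9}
$$

Fix $y_0\ge16$ such that $6e^{-y/4}\le y^{-8}/9$ for all $y\ge y_0$. For small $\kappa_0$, we have $\Lambda\le d/4$ and $b(y_0)\le4\|v-1\|_2^2\le y_0^{-4}/3$. If $y\ge y_0$, $b(y)\le y^{-4}/3$ and $y^2\le\Lambda$, then (9) gives
$$
b(y^2)\le\big(\tfrac19+\tfrac1{12}+\tfrac19\big)y^{-8}\le y^{-8}/3.
$$
Induction along $y_0,y_0^2,y_0^4,\dots$ and monotonicity yield $b(y)\le y^{-2}$ on $[y_0,\Lambda]$.

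For $y_0+1\le y\le\Lambda$, (5) now gives
$$
\Pr(u<e^{-y})\le b(y-1)+e^{2\Lambda}\|w\|_2^2\le(y-1)^{-2}+e^{-\Lambda}\le\kappa/y^2.
$$
For smaller $y$, the bound (8) is trivial. For larger $y$, the probability is zero because $u\ge e^{-\Lambda}$.

**Step 4: the logarithm.** Put $\psi(s)=s-1-\log s$. For all $s>0$,
$$
\psi(s)\le\tfrac12(s-1)^2+(1-s)_+^3+1_{s<1/2}\log(1/s).
$$
Since $\mathbb Eu=1$, we have $\mathbb E\psi(u)=\mathbb E\log(1/u)$. The first term is controlled by (7) and Step 1. The second has mean at most $\kappa\alpha^3$ by (6). By (6) and (8), the third has mean at most
$$
\kappa\int_0^\infty\min\{\alpha^6,y^{-2}\}\,dy=2\kappa\alpha^3.\qquad\square
$$

### A.3 Removing Many Dimensions

**Lemma A.2.** *Let $6\le\Lambda\le\kappa_0S$ and $\gamma\in(0,1]$. Let $f:\mathbb R^n\to[e^{-\Lambda},1]$ have Gaussian mean $m$, and put $\hat m=\int_{\mathbb S^{S-1}}f(Gx)\,dx$. Then*
$$
\mathbb E\log\frac m{\hat m}\le\frac{(1+\gamma)\log^2(1/m)+\kappa_\gamma(1+\Lambda^3/S)}{S-2},\qquad
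\mathbb E\Big[\hat m\log\frac{\hat m}m\Big]\le\frac{\kappa m\Lambda^2}S.
$$

*Proof.* We first prove the bounds for a function $f$ on $\mathbb S^{N-1}$, with $N>S$. Choose a uniform chain of subspaces $\mathbb R^N=H_N\supset\dots\supset H_S$, where $\dim H_d=d$. Let $m_d$ be the mean of $f$ on the unit sphere of $H_d$, so that $\mathbb Em_d=m_N$.

Given $H_d$, the ratio $m_{d-1}/m_d$ is the Funk transform of $f/m_d$ at a uniform point. Lemma A.1 applies, with entropy $D_d\le\log(1/m_d)\le\Lambda$. Summing over dimensions gives, for every $d\ge S$,
$$
\mathbb E\psi(m_d/m_N)=\mathbb E\log(m_N/m_d)\le\kappa\Lambda^2/S.
$$
Let $s_d=(\log(m_N/m_d))_+\le\Lambda$. Since $\psi(e^{-s})\ge s^2/(2+s)$ for $s\ge0$, we get $\mathbb Es_d^2\le\kappa\Lambda^3/S$. Moreover $D_d\le\log(1/m_N)+s_d$, so
$$
(D_d+\sqrt{D_d})^2\le(1+\gamma)\log^2(1/m_N)+\kappa_\gamma(1+s_d^2).
$$
Sum Lemma A.1 again, using $\sum_{d>S}1/((d-2)(d-3))=1/(S-2)$. This proves the first bound for the pair $(m_N,m_S)$.

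For the second, $\mathbb E[u\log u]\le\operatorname{Var}u$. Hence step $d$ increases $\mathbb E[m_d\log m_d]$ by at most $\kappa m_N\Lambda^2/d^2$, and we sum over $d$.

Now return to Gaussian space. Let $G_N$ be an $n\times N$ standard Gaussian matrix. For bounded $\phi$, the integral $\int\phi(G_Nx)\,dx$ is the average, over orthogonal $O$, of $N^{-1}\sum_j\phi(G_NOe_j)$. For each $O$, the summands are i.i.d. The integral is therefore unbiased, and
$$
\operatorname{Var}\int\phi(G_Nx)\,dx\le\frac{\operatorname{Var}\phi(\theta)}N. \tag{10}
$$
Apply the spherical bounds to $x\mapsto f(G_Nx)$, conditionally on $G_N$. By rotation invariance, $m_S$ has the law of $\hat m$. By (10), $m_N\to m$ in $L^2$. All the means lie in $[e^{-\Lambda},1]$, so we may let $N\to\infty$. $\square$

### A.4 Proofs of Theorem 3.1 and Corollary 4.1

Put $\Lambda=\log(CS)$ and $p^\circ=\mathbb EF^\circ(\theta)$. For large $\kappa_1$, Lemma A.2 applies to every coordinate of $F^\circ$. We have
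$$
\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)=\mathrm{KL}(p\,\|\,p^\circ)+\sum_cp_c\,\mathbb E\log\frac{p_c^\circ}{\hat p_c}.
$$
The first term is at most $1/(S-1)$. Since $p^\circ_c\ge p_c/e$ and $t\mapsto\log^2(et)$ is concave on $[1,\infty)$,
$$
\sum_cp_c\log^2(1/p_c^\circ)\le\sum_{c:p_c>0}p_c\log^2(e/p_c)\le\log^2(eC).
$$
This proves the bound of Theorem 3.1. In the stated limit, $\log^3(CS)/S=o(\log^2C)$, and $\gamma$ is arbitrary.

For the corollary, mixing in the uniform vector changes any entropy by at most $\kappa\Lambda/S$. We may therefore replace $F$ by $F^\circ$ in the definition of $\mathrm h$. The error in $U$ then has mean at most $\Lambda/\sqrt S$ by (10). Finally,
$$
H(\hat p)=\sum_c\hat p_c\log(1/p_c^\circ)-\mathrm{KL}(\hat p\,\|\,p^\circ).
$$
By (10), the sum has mean $H(p^\circ)$ and standard deviation at most $\Lambda/\sqrt S$. By Lemma A.2, the divergence has mean at most $\kappa\Lambda^2/S$. $\square$

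## B Analysis of the Minimax Risk

The upper bounds in Theorem 3.2 follow from Theorem 3.1. When $S<\kappa_1\log C$, we instead output the uniform vector, whose error is at most $\log C$.

For the lower bounds, take $\mu=-M^2\mathbf 1$ and $A=MB$, with $B$ random. Let $\mathcal T$ be the transcript, including the algorithm's randomness. Suppose that random variables $U_c$ satisfy $\log\mathbb E[e^{U_c}\mid\mathcal T]\le\ell$ for every $c$. The variational formula for KL and Jensen's inequality give
$$
\mathbb E\,\mathrm{KL}(p\,\|\,\hat p)\ge\mathbb E\sum_cp_cU_c-\mathbb E\log\sum_c\hat p_ce^{U_c}\ge\mathbb E\sum_cp_cU_c-\ell. \tag{11}
$$

We also use the usual conditioning property of a standard Gaussian vector. After finitely many adaptively chosen linear measurements, its component orthogonal to those measurements is still standard Gaussian on that subspace. This follows by conditioning on one measurement at a time.

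### B.1 Forward Passes

Let $k=\lceil\log C+\sqrt{S\log C}\rceil$ and $m=k+S$. Draw i.i.d. precisions $\omega_c\sim\chi_k^2/k$. Given these, draw the rows of $B$ independently from $\mathcal N(0,I_n/(n\omega_c))$, with $n>S$.

Orthonormalising and padding the queries only adds information. We may thus assume that they are orthonormal vectors $v_1,\dots,v_S$. Put $X_s=\sqrt n\,Bv_s$. Given $\omega$ and the algorithm's randomness, the entries $X_{sc}$ are independent $\mathcal N(0,1/\omega_c)$. By Gamma conjugacy,
$$
T_c=\omega_c\Big(k+\sum_sX_{sc}^2\Big)
$$
has law $\chi^2_m$ given $\mathcal T$. For $t>0$, we can therefore use (11) with $U_c=t(m-T_c)$ and $\ell=mt^2$.

For a fresh $\theta$, the conditioning property gives the representation
$$
B\theta=n^{-1/2}\sum_sg_sX_s+\sqrt{\chi^2_{n-S}/n}\;\tilde Y,\qquad \tilde Y_c=\xi_c/\sqrt{\omega_c}.
$$
Here the $g_s$ and $\xi_c$ are standard Gaussians. They and the chi-square variable are independent of one another and of $(\omega,X)$. This joint law does not depend on the algorithm.

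Let $n\to\infty$ and then $M\to\infty$. By (1) and dominated convergence, $\mathbb E\sum_cp_cT_c\to\mathbb ET_J$, where $J=\arg\max_c\tilde Y_c$. Optimising $t$ gives
$$
\mathcal R(C,S)\ge\frac{(m-\mathbb ET_J)_+^2}{4m}.
$$

The variables $\omega_c\sum_sX_{sc}^2$ have mean $S$ and are independent of $J$. Also $\mathbb E[\omega_c\mid\tilde Y]=(k+1)/(k+\tilde Y_c^2)$. Hence
$$
m-\mathbb ET_J=k(1-\mathbb E\omega_J)=\mathbb E\,\frac{k(\tilde Y_J^2-1)}{k+\tilde Y_J^2}.
$$
The last integrand increases in $\tilde Y_J^2$ and is at least $-1$. The precision of the class maximising $\xi_c$ has the prior law, with mean one and variance $2/k$. Thus $\tilde Y_J^2\ge(2-o(1))\log C$ with probability $1-o(1)$, uniformly in $S$. We conclude that
$$
\mathcal R(C,S)\ge(1-o(1))\Big(\frac k{k+2\log C}\Big)^2\frac{\log^2C}{k+S}.
$$
If $S/\log C\to\infty$, then $\log C\ll k\ll S$, which proves (i). For all $S$ and large $C$, we have $k\ge\log C$ and $k+S\le2(S+\log C)$, which proves (ii). $\square$

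### B.2 Forward and Backward Passes

Take $n=4S$, and let $B$ have i.i.d. standard Gaussian entries. Pad the queries so that each kind spans exactly $S$ dimensions. Let $\Pi$ and $\Pi'$ project onto the unqueried subspaces of $\mathbb R^C$ and $\mathbb R^n$.

Given $\mathcal T$, we have $B=B^0+W$. Here $B^0$ is known, and $W$ has the law of $\Pi G'\Pi'$ for a fresh standard Gaussian matrix $G'$. Subscripts on these matrices denote rows. Thus
$$
T_c=|W_c|^2-3S\,\Pi_{cc}
$$
has conditional law $\Pi_{cc}(\chi^2_{3S}-3S)$. By (3), we can use (11) with $U_c=tT_c$ and $\ell=3St^2/(1-2t)$.

Let $x=\theta/|\theta|$ and $J=\arg\max_c(Bx)_c$. As $M\to\infty$, the difference between $\mathbb E\sum_cp_cT_c$ and $\mathbb ET_J$ tends to zero uniformly over algorithms. This follows from (1), Cauchy–Schwarz and $\mathbb ET_c^2\le6S$.

Put $x'=\Pi'x/|\Pi'x|$. Given $\mathcal T$ and $x$, the matrix $W(I-x'x'^\top)$ is independent of $J$. Therefore
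$$
\mathbb ET_J=\mathbb E\big[(Wx')_J^2-\Pi_{JJ}\big]\ge\big(\mathbb E(Wx)_J\big)^2-1.
$$
Moreover, $(Wx)_J\ge\max_c(Bx)_c-\max_c(B^0x)_c$. The first maximum has mean $(1+o(1))\sqrt{2\log C}$.

For the second, put $\Xi=\mathbb E[\max_c|B_c|^2\mid\mathcal T]$. Since $S\gg\log C$, (3) gives $\mathbb E\Xi=(4+o(1))S$. Every row satisfies $|B^0_c|^2+3S\Pi_{cc}\le\Xi$. As $\sum_c(1-\Pi_{cc})=S$, all but at most $S^2$ rows have $\Pi_{cc}\ge1-1/S$, and hence $|B_c^0|^2\le\Xi-3S+3$.

Apply the sub-Gaussian maximal inequality from (3) to each of the two groups of rows. With Jensen's inequality, this gives
$$
\mathbb E\max_c(B^0x)_c\le(1+o(1))\Big(\tfrac12\sqrt{2\log(C+1)}+\sqrt{2\log(S^2+1)}\Big).
$$
For $S=C^{o(1)}$, it follows that $\mathbb ET_J\ge(\frac12-o(1))\log C$. Taking $t=\log C/(12S)$ in (11) proves (iii). $\square$

## C Analysis of the Fast Algorithm

We prove Theorem 5.1 with $3\tau$ in place of $\tau$, which suffices. Set
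$$
L=\lceil1/\tau\rceil,\quad D=\lceil\lambda^2/L\rceil,\quad \Gamma=2\sqrt{L\lambda\log(L/\varepsilon)},\quad \beta=e^{(\lambda+\Gamma)/L},\quad B=\lceil L\beta\rceil,\quad N=B^L.
$$
Since $\Gamma\le\tau\lambda+(L/\tau)\log(L/\varepsilon)$, we have $C\le N\le C^{1+\tau}\varepsilon^{-O(1)}$ and $B\le C^{2\tau}\varepsilon^{-O(1)}$.

### C.1 The Design

Draw independent $n\times D$ standard Gaussian matrices $G_1,\dots,G_L$. Draw independent uniform vectors $x_{l,b}\in\mathbb S^{D-1}$ for $l\le L$ and $b\le B$. A *design* consists of the $N$ points
$$
\theta_i=L^{-1/2}\sum_{l}G_lx_{l,i_l},\qquad i\in[B]^L.
$$
Each point is standard Gaussian. All their logits are determined by $LD$ forward passes.

**Lemma C.1.** *Let $f:\mathbb R^n\to[0,1]$ have Gaussian mean $p\ge e^{-\lambda}$. There is a function $R$ of the design's random draws such that*
$$
0\le R\le\frac1{Np}\sum_if(\theta_i),\qquad \mathbb ER\ge1-2\varepsilon,\qquad \mathbb ER^2\le41.
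$$

*Proof.* Regard $f$ as a function of the $L$ independent Gaussian summands. For $T\subseteq[L]$, let $f_T$ be its conditional expectation given the summands in $T$. Put $t=|T|/L$ and $b_T=p\beta^{|T|}$. Define $f^*=f\prod_T1[f_T\le b_T]$, and let $R$ be the average of $f^*/p$ over the design.

Gaussian hypercontractivity gives $\|f_T\|_{1+s}\le\|f\|_{1+ts}\le p^{1/(1+ts)}$. For nonempty $T$ and $s=\Gamma/(2\lambda)$, it follows that
$$
\mathbb E\big[f\,1[f_T>b_T]\big]\le b_T^{-s}\,\mathbb Ef_T^{1+s}\le p\,e^{-ts\Gamma+ts^2\lambda}=p\,(\varepsilon/L)^{|T|}.
$$
Summing over $T$ gives $\mathbb ER\ge2-e^\varepsilon\ge1-2\varepsilon$.

Next take indices $i,i'$ that agree exactly on $T\ne[L]$. Given the unit vectors, their remaining normalised Gaussian sums have correlation
$$
r=\frac1{L-|T|}\sum_{l\notin T}\langle x_{l,i_l},x_{l,i'_l}\rangle.
$$
Condition also on the shared summands. Hypercontractivity bounds the conditional mean of $f(\theta_i)f(\theta_{i'})$ by $f_T^{2/(1+|r|)}$. On the event $f_T\le b_T$, this is at most $f_Tb_Te^{2|r|(1-t)\lambda}$, because $b_T\ge e^{-(1-t)\lambda}$. By (3),
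$$
\mathbb Ee^{2|r|(1-t)\lambda}\le2e^{2\lambda^2/(LD)}\le2e^2.
$$
The product of the two values of $f^*$ therefore has mean at most $2e^2pb_T$. This also holds for $T=[L]$. At most a fraction $B^{-|T|}$ of pairs agree exactly on $T$, so
$$
\mathbb ER^2\le2e^2(1+\beta/B)^L\le2e^3<41.\qquad\square
$$

### C.2 Sparse Evaluation

Put $\zeta=\varepsilon/\lambda$. Draw $\lceil1/\zeta\rceil$ pilot logit vectors, and let $z$ be the smallest of their normalisers. Then draw
$$
m=\lceil1/\varepsilon+328\log(1/\zeta)\rceil
$$
independent designs. This uses the number of passes claimed in (i).

Let $Y_{ci}$ be logit $c$ at point $i$. Write $Q_{ci}=\varphi(Y_{ci})$ and $Z_i=\sum_cQ_{ci}$. Let $\bar p_c$ be the average of $Q_{ci}/Z_i$ over all $mN$ points.

For each design, compute the table $V_{clb}=L^{-1/2}(AG_lx_{l,b})_c$, so that $Y_{ci}=\mu_c+\sum_lV_{cli_l}$. Put
$$
w_c=\max_{l,b}|V_{clb}|,\qquad n_0=\big\lceil\sqrt{2L\log(2LBC)}\big\rceil.
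$$
Round each $V_{clb}$ up to a multiple of $w_c/n_0$, with no rounding if $w_c=0$. Let $Y^+_{ci}$ be the resulting logit. Keep each pair $(c,i)$ independently with probability
$$
\pi_{ci}=\min\{1,\varphi(Y^+_{ci})/(\zeta^2z)\}.
$$
Set $\hat Q_{ci}=Q_{ci}/\pi_{ci}$ for kept pairs, and $\hat Q_{ci}=0$ otherwise. Put $\hat Z_i=\sum_c\hat Q_{ci}$. Let $q$ be the average of the vectors $\hat Q_{\cdot i}/\hat Z_i$, using the uniform vector when $\hat Z_i=0$. The output is
$$
\hat p=(1-\varepsilon)q+\varepsilon\mathbf 1/C.
$$

**Running time.** For each class and design, the rounding splits $[B]^L$ into at most $(2n_0+1)^L$ product sets on which $\pi_{ci}$ is constant. Within each set, we jump between kept indices by geometric random variables. This costs $O(L)$ per set and per kept pair. Points with $\hat Z_i=0$ are counted and added together at the end. Apart from the kept pairs, the total cost is at most $C^{1+3\tau}\varepsilon^{-O(1)}$.

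The event $z<z_\delta$ has probability at most $\lceil1/\zeta\rceil\delta\le2\varepsilon$. Condition on a pilot with $z\ge z_\delta$. Put $\sigma_c^2=\Sigma_{cc}$ and
$$
\phi_c(t)=\min\{1,\varphi(\mu_c+\sigma_ct)/z_\delta\}. \tag{12}
$$
A Gaussian union bound gives $\Pr(Lw_c/n_0>\sigma_c)\le1/C$. Hence $\mathbb E\pi_{ci}\le1/C+\zeta^{-2}\mathbb E\phi_c(g+1)$, where $g\sim\mathcal N(0,1)$. By Hölder's inequality,
$$
\sum_c\mathbb E\phi_c(g+1)=\sum_c\mathbb E\big[\phi_c(g)e^{g-1/2}\big]\le e^{1/(2\tau)}\sum_c\big(\mathbb E\phi_c(g)\big)^{1-\tau}\le e^{1/(2\tau)}C^\tau(1+K_\delta).
$$
The expected number of kept pairs is therefore at most $(1+K_\delta)C^{1+3\tau}\varepsilon^{-O(1)}$. Markov's inequality proves (iii).

**Sparsification error.** Call a point good if $Z_i\ge z$. By exchangeability with the pilot, each point is bad with probability at most $\zeta$. Bad points thus contribute at most $2\zeta$ to $\mathbb E\|q-\bar p\|_1$.

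Condition on the designs and the pilot. Then $\hat Q_{ci}$ is unbiased, with variance at most $\zeta^2zQ_{ci}$. At a good point, replacing its contribution by $\hat Q_{\cdot i}/Z_i$ costs $|1-\hat Z_i/Z_i|$ in $\ell_1$. This has mean at most $\zeta$.

After the replacement, the good points' contribution to coordinate $c$ is unbiased, with variance at most $\zeta^2\bar p_c/(mN)$. Its expected $\ell_1$ error is at most $\zeta\sqrt{C/(mN)}\le\zeta$. Altogether,
$$
\mathbb E\|q-\bar p\|_1\le4\zeta. \tag{13}
$$

**KL error.** Put $\eta=\varepsilon/C=e^{-\lambda}$. Since $\hat p_c\ge(1-\varepsilon)(q_c+\eta)$,
$$
\mathrm{KL}(p\,\|\,\hat p)\le2\varepsilon+\sum_{c:p_c\ge\eta}p_c\log\frac{p_c}{q_c+\eta}.
$$
For each such $c$, let $R_c$ be the average over the $m$ designs of the variables from Lemma C.1. Then
$$
R_cp_c\le\bar p_c,\qquad 0\le\mathbb E(1-R_c)\le2\varepsilon,\qquad \mathbb E(R_c-1)^2\le41/m+4\varepsilon^2.
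$$
An average of $m$ i.i.d. nonnegative variables with second moment at most $v$ falls $t$ below its mean with probability at most $e^{-mt^2/(2v)}$ [16]. Hence $\Pr(R_c<1/4)\le e^{-m/328}\le\zeta$.

We claim that
$$
\log\frac{p_c}{q_c+\eta}\le(1-R_c)+2(R_c-1)^2+\frac{4\lambda|\bar p_c-q_c|}{p_c}+\lambda\,1[R_c<\tfrac14].
$$
If $R_c<1/4$, this holds because the left side is at most $\lambda$. Otherwise, $\log(1/R_c)\le1-R_c+2(R_c-1)^2$. With $s=R_cp_c\le1$, convexity in $q_c$ on $[0,s]$ gives
$$
\log\frac s{q_c+\eta}\le\frac{\lambda(s-q_c)_+}s.
$$
Adding these two bounds proves the claim. Multiply it by $p_c$, sum over $c$, take expectations and use (13). This proves (ii). $\square$

### C.3 Proof of Proposition 5.2

Part (i) is immediate from the definition.

For (ii), we may assume $r+\tau<1$, since $K_\delta\le C$. Write $Y_c=\mu_c+\sigma_cT_c$ with $T_c$ standard Gaussian. If $\sigma_c=0$, choose $T_c$ independent of the others. Greedy colouring splits the classes into $k+1$ groups, within each of which all correlations are at most $r$.

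Fix a group, and use $\phi_c$ from (12). The event $Z\le z_\delta$ forces $\sum_c\phi_c(T_c)\le1$, so
$$
\delta\le e\,\mathbb E\prod_ce^{-\phi_c(T_c)}.
$$
Slepian's inequality [17] says that lower-orthant probabilities of a standardised Gaussian vector do not decrease when its correlations increase. Each $e^{-\phi_c}$ is a mixture of indicators of lower half-lines and the whole line. The expectation therefore does not decrease when $T_c$ is replaced by $\sqrt r\,g_0+\sqrt{1-r}\,g_c$, with independent standard Gaussians.

Put $x=\sqrt{2\log(2e/\delta)}$ and $b_c=\mathbb E\phi_c(\sqrt{1-r}\,g-x)$. Split on the event $g_0<-x$, and use $e^{-s}\le1-s/2$ on $[0,1]$. This gives
$$
\delta\le\frac\delta2+e\exp\Big(-\frac12\sum_cb_c\Big),\qquad\text{and hence}\qquad\sum_cb_c\le x^2.
$$

Let $W$ be the density of $\mathcal N(0,1)$ with respect to $\nu=\mathcal N(-x,1-r)$, and put $s=1/(r+\tau)$. Since $sr<1$, a Gaussian integral gives $\|W\|_{L^s(\nu)}\le e^{O(1+x^2)}=\delta^{-O(1)}$. By Hölder's inequality,
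$$
\sum_c\mathbb E\phi_c(g)\le\delta^{-O(1)}\sum_cb_c^{1-r-\tau}\le\delta^{-O(1)}C^{r+\tau}x^{2(1-r-\tau)}.
$$
Absorbing the last factor and summing over the $k+1$ groups completes the proof. $\square$
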